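\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A short proof of the asymptotic optimality of the hybrid two stage design for a parallel--series system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Benkamra, Terbeche and Tlemcani that their hybrid two stage design for estimating the reliability of a parallel--series system is asymptotically optimal. The variance is linearized once, at component level, and the limiting proportions of the design are substituted in its linear part. Like the original proof, this argument concerns the variance formula evaluated at the random allocation. We then deduce the same limit for the unconditional variance of the estimator, under a growth condition which the usual square root pilot size satisfies.
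\end{abstract}

\noindent\textbf{Keywords.} Asymptotic optimality; Neyman allocation; Parallel--series system; Reliability; Two stage design.

\section{Introduction}

When the reliability of a system is estimated by testing its components, the precision of the estimate depends on how the $T$ available tests are shared among them. This allocation problem goes back at least to Berry \cite{berry}. The best shares depend on the very reliabilities that are being estimated, so they have to be learned during the experiment.

In \cite{page}, Page studied allocation proportional to coefficients of variation for a product of parameters. In \cite{rekab}, Rekab gave an asymptotically optimal sequential scheme for a series system. Benkamra, Terbeche and Tlemcani treated parallel--series systems with prescribed subsystem sample sizes in \cite{arima,matcom}. In \cite{btt}, they let the data choose these sizes as well, through a hybrid two stage design. Their main result \cite[Theorem 3]{btt} is that
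\begin{equation}\label{goal}
\lim_{T\to\infty}T\left(Var\{\hat R\}-Q\right)=0,
\end{equation}
where $\hat R$ is the estimated reliability and $Q$ is an explicit lower bound independent of allocation. Their proof has two levels. It establishes a lower bound and an optimality theorem for each subsystem and then repeats the analysis for the system, with Lagrange's identity and two remainders at each level. Their Bayesian version \cite{bayes} follows the same plan. We know of no other proof of (\ref{goal}).

The purpose of this paper is to remove that structure from the proof. To first order the variance is a single sum $\sum a_{ij}^2/M_{ij}$ over the components, where $M_{ij}$ is a sample size and $a_{ij}$ a constant. The subsystem weights cancel between the two levels of the design, which leaves $M_{ij}$ asymptotically proportional to $a_{ij}$. Substitution gives (\ref{goal}). Neither Lagrange's identity, nor a subsystem theorem, nor even the inequality $Var\{\hat R\}\ge Q$ is needed. For example, put two parallel components of reliabilities $0.5$ and $0.8$ in series with a third of reliability $0.9$. The constants are $0.09$, $0.18$ and $0.27$, the shares tend to $1/6$, $1/3$ and $1/2$, and $T$ times the variance tends to $0.54^2$.

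The ingredients are classical. Shares proportional to $a_{ij}$ are Neyman's allocation \cite{neyman} for the linearized estimator. Estimating such shares from a pilot sample goes back at least to Ghurye and Robbins \cite{gr}. Limits of allocation proportions are already used in \cite{btt} and in \cite[Lemmas 2.1 and 3.1]{bayes}.

The proof in \cite{btt} takes $Var\{\hat R\}$ to be the variance formula for fixed sample sizes, evaluated at the random sizes which the design selects, and (\ref{goal}) is then an almost sure limit. Such a quantity, called a proxy mean squared error by Zhao \cite{zhao}, need not be the variance of the adaptive estimator. We treat both meanings.

Section \ref{prelim} fixes the notation and describes the design for one subsystem. Section \ref{lower} contains the linearization. In section \ref{hybrid} we prove (\ref{goal}) in the sense of \cite{btt}, using only the strong law of large numbers. Section \ref{true}, which is not needed for that proof, passes to the unconditional variance. Some comments close the paper.

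\section{Preliminary results}\label{prelim}

The system consists of subsystems $S_1,\dots,S_n$ in series, and $S_j$ consists of components $S_{1j},\dots,S_{n_jj}$ in parallel. The component $S_{ij}$ has reliability $R_{ij}$, and we assume $0<R_{ij}<1$, as is implicit in \cite{btt}. Put
\begin{equation}\label{r}
R_j=1-\prod_{i=1}^{n_j}(1-R_{ij}),\qquad R=\prod_{j=1}^nR_j,\qquad c_{ij}=\sqrt{1/R_{ij}-1}.
\end{equation}
The successive tests of $S_{ij}$ give Bernoulli variables $X_{ij}^{(1)},X_{ij}^{(2)},\dots$ of mean $R_{ij}$, and all these variables are independent. Let $\bar X_{ij}(m)$ be the mean of the first $m$ of them. Given an allocation $M=(M_{ij})$ of positive integers, the estimator $\hat R$ is obtained by substituting $\bar X_{ij}(M_{ij})$ for $R_{ij}$ in (\ref{r}). Other hats also denote substitution of sample means, and $[x]$ is the integer part of $x$.

\subsection{The variance for a fixed allocation}

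Let $M$ be nonrandom. By independence, $\hat R_j$ and $\hat R$ are unbiased. Moreover
\[
E\left(1-\bar X_{ij}(M_{ij})\right)^2=(1-R_{ij})^2\left(1+c_{ij}^{-2}/M_{ij}\right).
\]
Multiplying second moments gives the known formula \cite{coit,btt} for the variance of $\hat R$,
\begin{equation}\label{v}
V(M)=\prod_{j=1}^n\left\{R_j^2+(1-R_j)^2\left(\prod_{i=1}^{n_j}\Big(1+\frac{c_{ij}^{-2}}{M_{ij}}\Big)-1\right)\right\}-R^2 .
\end{equation}

\subsection{The two stage design for a parallel subsystem}

Every allocation step in \cite{btt} is an instance of one rule. To \emph{split} a budget $t$ with floor $\ell\ge1$ and positive weights $b_1,\dots,b_k$, take the shares
\[
t_r=\max\left\{\ell,\Big[\frac{t\,b_r}{b_1+\dots+b_k}\Big]\right\}\quad(r<k),\qquad t_k=t-\sum_{r<k}t_r .
\]
Each of the first $k-1$ shares is within $\ell$ of its proportional value, so the last is within $(k-1)\ell$ of its own. Hence
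\begin{equation}\label{split}
\text{if }\ \frac{\ell}{t}\to0\ \text{ and }\ b_r\to\beta_r>0\ \text{ for all $r$,}\quad\text{then }\ \frac{t_r}{t}\to\frac{\beta_r}{\beta_1+\dots+\beta_k}.
\end{equation}
In that case every share eventually exceeds the floor.

The two stage design for $S_j$, with budget $t$ and pilot size $\ell$, is as follows.
\begin{description}
\item[Stage 1.] Compute each $\hat c_{ij}$ from the first $\ell$ outcomes of $S_{ij}$.
\item[Stage 2.] Split $t$ among the components with floor $\ell$ and weights $\hat c_{ij}^{-1}$. Complete each sample up to its share.
\end{description}

\section{Linear part and lower bound for the variance of the estimated reliability}\label{lower}

Define
\[
a_{ij}=R\,\frac{1-R_j}{R_j}\,c_{ij}^{-1},\qquad A_j=\sum_{i=1}^{n_j}a_{ij},\qquad A=\sum_{j=1}^nA_j,\qquad Q=\frac{A^2}{T}.
\]
This $Q$ is exactly the bound of \cite[Theorem 2]{btt}.

\begin{proposition}\label{lin}
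There is a constant $C$, depending only on the system, such that for every allocation
\begin{equation}\label{exp}
0\le V(M)-\sum_{i,j}\frac{a_{ij}^2}{M_{ij}}\le\frac{C}{\min_{i,j}M_{ij}^2}.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{v}), $V$ is a polynomial in the numbers $1/M_{ij}\le1$, with nonnegative coefficients and no constant term. The coefficient of $1/M_{ij}$ is $(R/R_j)^2(1-R_j)^2c_{ij}^{-2}=a_{ij}^2$. Take for $C$ the sum of the coefficients of the terms of degree at least two.
\end{proof}

When $\sum M_{ij}=T$, the Cauchy--Schwarz inequality now gives $V(M)\ge Q$. This explains the word optimality, but it is not used below.

\section{The hybrid two stage design and its asymptotic optimality}\label{hybrid}

For each $j$, fix positive integer pilot sizes $L_j(t)$ such that
\begin{equation}\label{pilot}
L_j(t)\to\infty\quad\text{and}\quad L_j(t)/t\to0\qquad\text{as }t\to\infty .
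\end{equation}
This covers every choice allowed in \cite{btt}, where the choice proposed is $L_j(t)=[\sqrt t\,]$. Let $L=[\sqrt T]$. The hybrid design is the following.

\begin{description}
\item[Stage 1.] Run the two stage design in each $S_j$ with budget $L$ and pilot size $[\sqrt L]$. From these samples compute
\[
\hat b_j=\frac{1-\hat R_j}{\hat R_j}\sum_{i=1}^{n_j}\hat c_{ij}^{-1}.
\]
(Each estimate may use the whole sample or only its pilot part.)
\item[Stage 2.] Split $T$ into $T_1,\dots,T_n$ with floor $L$ and weights $\hat b_j$. Run the two stage design in each $S_j$ with budget $T_j$ and pilot size $L_j(T_j)$, counting the tests already made. Its shares are the $M_{ij}$.
\end{description}

These instructions can fail on unlucky data. Call a run \emph{regular} if every sample mean entering a weight lies in $(0,1)$, no share is below its floor, and no $M_{ij}$ is below the share of $S_{ij}$ in Stage 1. A regular run is well defined and makes exactly $T$ tests. No convention for the other runs is given in \cite{btt}, and we allow any convention which keeps $\hat R$ in $[0,1]$.

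Denote by $k_T$ the least of the numbers $[\sqrt L]$ and $L_j(t)$, for $t\ge L$ and $1\le j\le n$. Then $k_T\to\infty$. Put
\[
\Delta_T=\max_{i,j}\ \sup_{m\ge k_T}\left|\bar X_{ij}(m)-R_{ij}\right| .
\]
The next statement involves no probability.

\begin{proposition}\label{shares}
Along any sequence of runs with $T\to\infty$ and $\Delta_T\to0$, the runs are eventually regular and $M_{ij}/T\to a_{ij}/A$.
\end{proposition}

\begin{proof}
Estimates based on at least $k_T$ outcomes converge to their true values, so we can apply (\ref{split}) to the three splits in turn.

In Stage 1 the weights tend to $c_{ij}^{-1}$, and the shares eventually exceed $[\sqrt L]\ge k_T$. Hence $\hat b_j\to A_j/R$, and so $T_j/T\to A_j/A$. In particular $T_j\ge L$ eventually, so that $L_j(T_j)\ge k_T$, and $L_j(T_j)/T_j\to0$. The weights of the last split therefore tend to the $c_{ij}^{-1}$, which for fixed $j$ are proportional to the $a_{ij}$. Thus
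\[
\frac{M_{ij}}{T}=\frac{M_{ij}}{T_j}\cdot\frac{T_j}{T}\longrightarrow\frac{a_{ij}}{A_j}\cdot\frac{A_j}{A}=\frac{a_{ij}}{A}.
\]
Eventually all the sample means used lie in $(0,1)$, all shares exceed their floors, and $M_{ij}>L$. The run is then regular.
\end{proof}

We can now prove the main theorem of \cite{btt}.

\begin{theorem}\label{main}
Let $M$ be the allocation given by the hybrid two stage design, with any pilot sizes satisfying (\ref{pilot}). Almost surely, the run is regular for all large $T$, and
\[
\lim_{T\to\infty}T\left(V(M)-Q\right)=0 .
\]
\end{theorem}

\begin{proof}
By the strong law of large numbers $\Delta_T\to0$ almost surely, so Proposition \ref{shares} applies. By (\ref{exp}),
\[
T\,V(M)=\sum_{i,j}a_{ij}^2\,\frac{T}{M_{ij}}+O\Big(\frac1T\Big)\longrightarrow\sum_{i,j}a_{ij}^2\,\frac{A}{a_{ij}}=A^2=TQ. \qedhere
\]
\end{proof}

\section{The unconditional variance of the estimated reliability}\label{true}

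The outcomes which choose $M$ also enter $\hat R$. Hence $\hat R$ may be biased, and $V(M)$ need not be its conditional variance given $M$. These outcomes are few, however, and we can replace them by independent copies, a standard decoupling device (see \cite{decoupling}). We also use Hoeffding's inequality \cite{hoeffding}: the mean of $m$ independent Bernoulli variables differs from its expectation by more than $\delta$ with probability at most $2e^{-2m\delta^2}$.

\begin{theorem}\label{uncond}
Assume (\ref{pilot}) and $L_j(t)/\log t\to\infty$ for all $j$, as is the case for $L_j(t)=[\sqrt t\,]$. Then the estimator given by the hybrid two stage design satisfies
\[
\lim_{T\to\infty}T\left(Var\{\hat R\}-Q\right)=0\qquad\text{and}\qquad\lim_{T\to\infty}T\left(E(\hat R-R)^2-Q\right)=0 .
\]
\end{theorem}

\begin{proof}
Let $N=\sum n_j$ and $\gamma=\min a_{ij}/(2A)$. Let $G$ be the event that the run is regular and $M_{ij}\ge\gamma T$ for all $i,j$. There is a $\delta>0$ such that $G$ occurs whenever $T\ge1/\delta$ and $\Delta_T\le\delta$. Indeed, counterexamples for $\delta=1,\frac12,\frac13,\dots$ would contradict Proposition \ref{shares}. The hypothesis gives $k_T/\log T\to\infty$, so for $T\ge1/\delta$
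\begin{equation}\label{bad}
P(G^c)\le2N\sum_{m\ge k_T}e^{-2m\delta^2}=o(1/T).
\end{equation}

Let $K$ be the largest of the numbers $L$ and $L_j(t)$, for $L\le t\le T$ and $1\le j\le n$. By (\ref{pilot}), $K=o(T)$, and we take $T$ so large that $K\le\gamma T$. As long as regularity has not been violated, the weights use only the first $K$ outcomes of each component. So these outcomes determine $G$, and they determine $M$ on $G$.

Replace them by independent copies $Y_{ij}^{(l)}$, $l\le K$, and keep the later outcomes. On $G$, let $\tilde R$ be the estimator computed from the new array with the same allocation $M$. Put $Z=\tilde R-R$ on $G$ and $Z=0$ off $G$. The new array has the law of the old one and is independent of the outcomes that were removed. Conditioning on those outcomes, we are in the case of a fixed allocation, whence
\[
EZ=0,\qquad EZ^2=E\left(V(M)\mathbf 1_G\right).
\]
The variables $T\,V(M)\mathbf 1_G$ are uniformly bounded by (\ref{exp}). They tend to $A^2$ almost surely, by Theorem \ref{main} and Proposition \ref{shares}. Therefore $T\,EZ^2\to A^2$.

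It remains to compare $Z$ with $\hat R-R$. As a function of the component reliabilities, $R$ is affine in each variable and maps the unit cube into $[0,1]$. Its partial derivatives are thus bounded by $1$ on the cube, and
\[
|\hat R-R-Z|\le\mathbf 1_{G^c}+\frac1{\gamma T}\sum_{i,j}\Big|\sum_{l=1}^K\big(X_{ij}^{(l)}-Y_{ij}^{(l)}\big)\Big| .
\]
Each inner sum has mean zero and variance at most $K$. With (\ref{bad}), this gives
\[
\|\hat R-R-Z\|_2\le P(G^c)^{1/2}+\frac{N\sqrt K}{\gamma T}=o(T^{-1/2}).
\]
By the triangle inequality, both $\|\hat R-R\|_2$ and the standard deviation of $\hat R$ equal $\|Z\|_2+o(T^{-1/2})=(A+o(1))T^{-1/2}$. Squaring gives both limits.
\end{proof}

\begin{remark}
Theorem \ref{uncond} would be false under (\ref{pilot}) alone. Take $n=1$, $n_1=2$, $R_{11}=R_{21}=1/2$ and $\ell=L_1(T)=[\frac12\log_2T]$. Follow the formulas of the design literally, with $\hat c_{11}^{-1}=0$ when all the pilot tests of $S_{11}$ fail. With probability at least $(1-o(1))T^{-1/2}$ we have
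\[
\bar X_{11}(\ell)=0,\qquad 0<\bar X_{21}(\ell)<1,\qquad \bar X_{21}(T-\ell)\le0.6 .
\]
On this event $M_{11}=\ell$ and $\hat R\le0.6$. On the other hand $E\hat R\to R=0.75$, by Proposition \ref{shares}, the strong law and bounded convergence. Hence $T\,Var\{\hat R\}\to\infty$.
\end{remark}

\section{Conclusion}

The asymptotic optimality of the hybrid two stage design follows from two facts:
\begin{itemize}
\item the variance formula has linear part $\sum a_{ij}^2/M_{ij}$,
\item the design makes $M_{ij}/T$ converge to $a_{ij}/A$.
\end{itemize}
The reason they fit together is the identity $a_{ij}=\sqrt{R_{ij}(1-R_{ij})}\;\partial R/\partial R_{ij}$. In other words, the design samples each component in proportion to its standard deviation times its importance in the sense of Birnbaum \cite{birnbaum}, and the subsystems serve only to compute that product in two steps. Both theorems carry over to series--parallel systems and the dual design, since exchanging success with failure replaces $\hat R$ by $1-\hat R$.

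\end{document}
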